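# Cancelling jumps and the limits of change-point inference on volatility in noisy Itô semimartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for jumps of a squared volatility that is the sum of an $\mathfrak a$-Hölder process and a pure-jump martingale of activity $r\in(0,2]$, so that one jump can undo another. All results are minimax over a class with bounded characteristics, price jumps of finite variation and i.i.d. noise. Put $\rho_n=n^{-1/2}\log n$ for $n$ observations. The detection boundary is $\rho_n^{\mathfrak a/(2\mathfrak a+1)}\vee\rho_n^{1/(2+r)}$. Hence the exponent in the optimality conjecture of Bibinger and Madensoy is correct for this class if and only if $\mathfrak ar\le1$. For vanishing jump sizes well above the boundary, and jump times away from the end points, we find the minimax miss probability with its exact constant. If the null hypothesis tolerates jumps up to $u$ and the alternative has a jump of at least $qu$, the second exponent becomes $1/(2+r+r/m)$ for $2m-1<q\le 2m+1$. It thus changes exactly at the odd integers. The bounds match for $q\le2m$ and differ by at most a logarithmic factor otherwise. The minimax rate for estimating the largest volatility jump follows.

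*Keywords:* change-point analysis, detection boundary, jump activity, market microstructure, volatility jump

*MSC:* 62M10, 62G10, 62C20

## 1. Introduction

A structural break can be detected only if the new regime lasts long enough. In discrete-time change-point analysis this is ensured by a condition that links the height of a break to its distance from the next one, see Verzelen et al. (2023). No minimal distance is available for the volatility of an asset price, where empirical work points to very active jumps of both signs (Todorov and Tauchen, 2011). A semimartingale model only makes short regimes improbable. We determine what this costs.

The log-price and the observations are
$$X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s+\sum_{s\le t}\Delta X_s,\qquad Y_i=X_{i/n}+\varepsilon_i,\quad i=0,\dots,n. \tag{1}$$
Jacod and Todorov (2010) and, under noise, Bibinger and Winkelmann (2018) test for volatility jumps at the times of price jumps. Without noise, Bibinger, Jirak and Vetter (2017) treat unknown jump times. They obtain the detection boundary $(\log n/n)^{\mathfrak a/(2\mathfrak a+1)}$ for an $\mathfrak a$-Hölder volatility to which positive jumps are added.

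Bibinger and Madensoy (2019) construct a consistent test in model (1). They drop the sign restriction and work with the alternative
$$V_t:=\sigma_t^2=V_t^{(c)}+V_t^{(j)}, \tag{2}$$
where $V^{(c)}$ is $\mathfrak a$-Hölder and $V^{(j)}$ is a pure-jump semimartingale of activity $r\le 2$. The semimartingale property is meant to take over the role of positivity and to prevent cancellation. Their Remark 4.6 conjectures that the test is minimax optimal. Its rate is close to $n^{-\mathfrak a/(4\mathfrak a+2)}$, the estimation rate in Munk and Schmidt-Hieber (2010). The conjecture does not name a class of models. We consider it for (2), with the constants in the assumptions held fixed and price jumps of finite variation.

We obtain three results.

1. The conjectured exponent is correct if $\mathfrak ar\le1$. If $\mathfrak ar>1$, no test attains it, and the correct exponent is $1/(4+2r)$ (Theorem 4.1).
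2. Cancellation limits the power for all $\mathfrak a$ and $r$. For vanishing jump sizes well above the boundary, and jumps in a compact subinterval of $(0,1)$, the minimax miss probability is only polynomially small. We find its exact asymptotics, and one test attains them without knowing $r$ or the jump size (Theorem 4.3).
3. If volatility has infinitely many jumps, the useful question is whether one of them is large. To separate "no jump exceeds $u$" from "some jump is at least $qu$" can be polynomially harder than the original problem. The exponent is a step function of $q$, with steps only at $3,5,7,\dots$ (Theorem 4.4). For $\mathfrak a=1/2$ and $r=2$, the largest jump can be estimated at rate $n^{-1/12}$ up to a logarithm, and no faster (Corollary 4.5).

As far as we know, the activity of volatility jumps has not entered a detection boundary before. Brutsche and Riepl (2026) find sharp constants for testing constant volatility against Hölder alternatives without noise. In Jacod and Reiß (2014) and Liu (2026), rates deteriorate because small *price* jumps imitate volatility, which is a different mechanism. Null hypotheses with a tolerance follow the idea of relevant changes in Dette and Wied (2016).

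Several of our tools are known. The local estimates are the spectral ones of Reiß (2011) and Altmeyer and Bibinger (2015), whose efficient variance goes back to Gloter and Jacod (2001). Our sequential test uses Lorden's (1971) repeated one-sided tests. Averaging a likelihood ratio over locations is standard, see Dümbgen and Spokoiny (2001) and Ingster and Suslina (2003). The product bound for successive moves is in the spirit of Chentsov (1956), and counting the jumps needed for a rare event is the principle of Rhee, Blanchet and Zwart (2019).

Section 2 states the assumptions and the testing problems, and Section 3 defines the tests. Section 4 presents the results and the ideas behind them. All proofs are in Section 5.

## 2. Testing problems and theoretical setup

Fix $\mathfrak a\in(0,1]$, $r\in(0,2]$, positive constants $L,A,\eta$, a constant $K\ge2\eta^3$, and $0<\underline c<\bar c$. All processes live on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions.

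**Assumption 2.1.** We have $|a_t|\le K$. The jump measure of $X$ has a compensator $F^X_t(dx)\,dt$ with $\int(1\wedge|x|)F_t^X(dx)\le K$.

**Assumption 2.2.** We have $\sigma=\sqrt V$, where $V$ is as in (2) and takes values in $[\underline c,\bar c]$. The process $V^{(c)}$ is adapted and $|V^{(c)}_t-V^{(c)}_s|\le L|t-s|^{\mathfrak a}$. The process $V^{(j)}$ is a purely discontinuous martingale started at $0$. Its jump measure has a compensator $F_t(dx)\,dt$ with
$$\int|x|^rF_t(dx)\le A. \tag{3}$$

**Assumption 2.3.** The $\varepsilon_i$ are i.i.d., centred and independent of $\mathcal F_1$, with $\mathbb E\varepsilon_0^2\le\eta^2$ and $\mathbb E|\varepsilon_0|^3\le K$.

Let $\mathcal P$ be the class of all such models. The dependence between $V$, $W$ and the price jumps is arbitrary.

**Remark 2.4.** Bibinger and Madensoy (2019) dominate the jump coefficient by a deterministic function $\gamma$ on the mark space of a Poisson measure with intensity $\lambda$. If $\int\gamma^r d\lambda\le A$, this implies (3). All models in our lower bounds have this dominated form. They also have Gaussian noise, finitely many volatility jumps, and no drift, price jumps or leverage.

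Put $\Delta^*=\sup_{t\le1}|\Delta V_t|$. The hypotheses are statements about the realised path.

**Hypothesis $H_0$.** $V^{(j)}\equiv0$.

**Hypothesis $H_0(u)$.** $\Delta^*\le u$, for a tolerance $u>0$.

**Alternative $H_1(\delta)$.** $\Delta^*\ge\delta$.

The errors of a test $\psi=\psi(Y_0,\dots,Y_n)\in\{0,1\}$ are
$$\alpha(\psi)=\sup_{\mathcal P}\mathbb P(\psi=1,H_0),\qquad \alpha(\psi,u)=\sup_{\mathcal P}\mathbb P(\psi=1,H_0(u)),\qquad \beta(\psi,\delta)=\sup_{\mathcal P}\mathbb P(\psi=0,H_1(\delta)).$$
The minimax risks are
$$R_n(\delta)=\inf_\psi\{\alpha(\psi)+\beta(\psi,\delta)\},\qquad R_n(u,\delta)=\inf_\psi\{\alpha(\psi,u)+\beta(\psi,\delta)\}.$$
Clearly $R_n(\delta)\le R_n(u,\delta)\le1$. For $\iota\in(0,1/2)$, we write $\beta_\iota$ for the version of $\beta$ in which a jump of size at least $\delta$ must occur in $[\iota,1-\iota]$. Throughout,
$$\ell=\log n,\qquad\rho_n=\ell/\sqrt n,\qquad e_n=\rho_n^{\mathfrak a/(2\mathfrak a+1)}.$$

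## 3. The statistical methods

### 3.1. Local volatility estimates

Let $h=\lceil\sqrt n\,\ell\rceil/n$ and $J=\lceil\ell^2\rceil$. On the bin $[kh,(k+1)h)$, the spectral statistics are
$$S_{jk}=\sqrt{\frac2h}\sum_{i=1}^{nh-1}\sin\Big(\frac{j\pi i}{nh}\Big)\big(Y_{knh+i}-Y_{knh+i-1}\big),\qquad j=1,\dots,J.$$
Define
$$\mu_j=4n\sin^2\Big(\frac{j\pi}{2nh}\Big),\qquad v=\frac{2}{\sum_{j\le J}(\bar c+\eta^2\mu_j)^{-2}},\qquad w_j=\frac v2(\bar c+\eta^2\mu_j)^{-2}.$$
The weights sum to one. Since $\mu_j\sim(\pi j/\ell)^2$ uniformly in $j\le J$, Riemann sums give
$$v\ell\to8\eta\bar c^{3/2},\qquad\sum_jw_j(\bar c+\eta^2\mu_j)\to2\bar c. \tag{4}$$

Constants $K_0$ and $d_0$ will be fixed in Lemma 5.1. Let $\chi$ be smooth on $[0,\infty)$, with $0\le\chi(x)\le x$, $\chi(x)=x$ for $x\le K_0$, and $\chi$ constant on $[2K_0,\infty)$. Set
$$Z_k=\chi\Big(\sum_{j\le J}w_jS_{jk}^2\Big).$$
This estimates $V_{kh}+\varpi$, where $\varpi=\mathbb E[\varepsilon_0^2]\sum_jw_j\mu_j$. The unknown $\varpi$ cancels in all our statistics.

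### 3.2. Tests based on big blocks

Given an accuracy $y>0$, group $N=\lceil24v\ell/y^2\rceil$ bins into a block of length $T=Nh$. Let $\bar Z_i$ be the mean of the $Z_k$ in the block $[iT,(i+1)T)$, for $0\le i<\lfloor1/T\rfloor$. All blocks but the first and the last are called *inner*. For an inner block, put
$$G_i=|\bar Z_{i+1}-\bar Z_{i-1}|.$$
For $H_0$ we use $\psi^{\max}=\mathbf 1\{\max_iG_i>3y\}$.

For $H_0(u)$ we also count the differences of intermediate size. Given an integer $m\ge1$, put
$$p=Ty^{-r},\qquad\zeta=p^{m+1}/T,\qquad z_j=ju+(m+4)y,\qquad M_j=\#\{i:G_i>z_j\}.$$
With $\bar M=\lceil\sqrt\zeta/p\rceil$, the test is
$$\psi^{\rm count}=\mathbf 1\{M_m\ge1\ \text{ or }\ M_{m-1}\ge\bar M\}.$$

### 3.3. A sequential test

Take the blocks for $y=4e_n$, so that $T\asymp e_n^{1/\mathfrak a}$. Put
$$s=5e_n+L(3T)^{\mathfrak a},\qquad\Gamma(\lambda)=\frac{\lambda^2v}{2(1-|\lambda|v/\bar c)}.$$
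Let $\mathcal D$ consist of those numbers $d_0(1+1/\ell)^{-j}$, $j\ge0$, that are at least $e_n$. For $d\in\mathcal D$ and a level $\alpha_n$, put
$$\lambda_d=d/v,\qquad g_d=\lceil v/d^2\rceil,\qquad\Theta_d=\log(\sqrt n\,d^2\ell^3/\alpha_n).$$
Consider any $d\in\mathcal D$, any sign $\varsigma$, any inner block $i$, and any run of bins $k,\dots,k+N'-1$ that lies within the blocks $i$ and $i+1$ and starts at a multiple $k$ of $g_d$. An *alarm* is raised at time $(k+N')h$ if
$$\sum_{l=k}^{k+N'-1}\Big\{\lambda_d\big(\varsigma(Z_l-\bar Z_{i-1})-s\big)-\Gamma(\lambda_d)\Big\}\ge\Theta_d. \tag{5}$$
The test $\psi^{\rm seq}$ rejects if there is an alarm. It depends only on $\alpha_n$, $\mathfrak a$, $L$, $\eta$ and $\bar c$.

## 4. Asymptotic theory

All statements refer to the class $\mathcal P$ of Section 2.

### 4.1. The detection boundary

**Theorem 4.1.** *Let $b_n=e_n\vee\rho_n^{1/(2+r)}$. Then $R_n(\delta_n)\to1$ if $\delta_n/b_n\to0$, and $R_n(\delta_n)\to0$ if $\delta_n/b_n\to\infty$.*

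The term $e_n$ is the expected analogue under noise of the boundary in Bibinger, Jirak and Vetter (2017). The second term is due to cancellation, and it is of larger order exactly when $\mathfrak ar>1$. For $\mathfrak a=1$ and $r=2$, the conjectured $n^{-1/6}$ has to be replaced by $n^{-1/8}$, up to logarithms. This does not contradict Theorem 4.5 of Bibinger and Madensoy (2019), which concerns one fixed model.

**Remark 4.2.** The lower bound remains true if all jumps of $V$ are required to be positive, because the compensator can do the cancelling. The construction is in Section 5.2.

### 4.2. The exact miss probability

**Theorem 4.3.** *Fix $\iota\in(0,1/2)$. Let $\delta_n\to0$, $\delta_n/b_n\to\infty$, and $n^{-1}\le\alpha_n\to0$. Then*
$$\inf_{\psi:\,\alpha(\psi)\le\alpha_n}\beta_\iota(\psi,\delta_n)\sim\frac{16\,\eta\,\bar c^{3/2}A\,\log(\sqrt n\,\delta_n^2/\alpha_n)}{\sqrt n\;\delta_n^{2+r}}. \tag{6}$$
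*The test $\psi^{\rm seq}$ has level $\alpha_n$ for large $n$ and attains (6).*

### 4.3. Tests with a tolerance and estimation of the largest jump

**Theorem 4.4.** *Fix $q>1$, and let $m\ge1$ be the integer with $2m-1<q\le2m+1$. Put*
$$\kappa=\frac1{2+r+r/m}.$$

1. *If $u_n/(e_n\vee\rho_n^{\kappa})\to\infty$, then $R_n(u_n,qu_n)\to0$.*
2. *If $u_n/(e_n\vee n^{-\kappa/2})\to0$, then $R_n(u_n,qu_n)\to1$.*
3. *If $q\le2m$ and $u_n/(e_n\vee\rho_n^{\kappa})\to0$, then $R_n(u_n,qu_n)\to1$.*

The exponent is therefore known for every $q$. For $2m<q\le2m+1$ we leave a gap of at most $\ell^{\kappa}$. Up to logarithms, the boundary is $n^{-x}$, where $x$ is the smaller of $\mathfrak a/(4\mathfrak a+2)$ and the entry below.

| Problem | General $r$ | $r=2$ |
|---|---|---|
| $1<q\le3$ | $1/(4+4r)$ | $1/12$ |
| $3<q\le5$ | $1/(4+3r)$ | $1/10$ |
| $5<q\le7$ | $3/(12+8r)$ | $3/28$ |
| No tolerance | $1/(4+2r)$ | $1/8$ |

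**Corollary 4.5.** *Let $b_n'=e_n\vee\rho_n^{1/(2+2r)}$. The quantity*
$$\inf_{\hat\Delta}\sup_{\mathcal P}\mathbb P\big(|\hat\Delta-\Delta^*|\ge s_n\big)$$
*tends to $0$ if $s_n/b_n'\to\infty$. Its lower limit is at least $1/2$ if $s_n/b_n'\to0$.*

For $\mathfrak a=1/2$, this rate is polynomially slower than $n^{-1/8}$ as soon as $r>1$.

### 4.4. Key ideas of the proofs

To see a change of size $\delta$ at an unknown time, one must observe the new level for a time $t_*$ of order $\rho_n/\delta^2$. By (3), jumps of that size arrive at rate at most $A\delta^{-r}$. A second jump therefore comes too early with probability about $p=A\delta^{-r}t_*$. This is the right side of (6), and $p\asymp1$ gives the second term of $b_n$.

For the upper bounds, the path before a jump cannot be controlled by conditioning at the jump time. We instead stop when $V$ first departs from its *estimated* past level. From that stopping time on, $V$ is likely to stay put long enough to be seen.

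Under $H_0(u)$ there may be of order $u^{-r}$ jumps of size $u$. Clusters of $m+1$ jumps, too fast to be resolved, then occur when $u^{-r}p^m$ is large. Consider the two clusters
$$(\underbrace{u,\dots,u}_{m},\ u)\qquad\text{and}\qquad(\underbrace{-u,\dots,-u}_{m},\ (2m+1)u).$$
They have the same sum. This is where the odd integers come from.

When $u^{-r}p^m$ is small, a jump larger than $(2m-1)u$ can be disguised only if it immediately follows a move larger than $(m-1)u$. Such a pair takes about $1/p$ attempts, and each failed attempt is visible. The null hypothesis cannot produce that many visible moves. The count $M_{m-1}$ detects them.

## 5. Proofs

Constants $C$ depend only on the fixed parameters. Statements hold for large $n$, uniformly over $\mathcal P$. We work with the filtration $\mathcal G_t=\mathcal F_t\vee\sigma(\varepsilon_i:i+1\le nt)$, which leaves all characteristics unchanged. The statistic $Z_k$ is $\mathcal G_{(k+1)h}$-measurable, and the noise that it uses is independent of $\mathcal G_{kh}\vee\mathcal F_1$. We set $V_t=V_1$ for $t>1$.

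### 5.1. Preliminary results

Put $U_k=Z_k-\varpi-V_{kh}$.

**Lemma 5.1.** *There are $K_0$ and $d_0\in(0,\bar c/2]$, depending only on $\mathfrak a,\eta,\bar c$, such that*
$$\mathbb E\big[e^{\lambda U_k}\mid\mathcal G_{kh}\big]\le\exp\big(\Gamma(\lambda)+|\lambda|e_n\big),\qquad|\lambda|\le d_0/v. \tag{7}$$

*Proof.* Condition on $\mathcal G_{kh}$. Let $S_j^*$ be $S_{jk}$ with $X$ replaced by $\sigma_{kh}W$ and the noise replaced by Gaussian noise of the same variance. The sine vectors diagonalise the covariance matrix of the increments. So the $S_j^*$ are independent and centred normal, with variances $V_{kh}+\mathbb E[\varepsilon_0^2]\mu_j$.

Hence $Q=\sum_jw_j(S_j^*)^2=\sum_j\omega_j\xi_j^2$ with independent standard normal $\xi_j$, where
$$\omega_j\le v/(2\bar c),\qquad2\sum_j\omega_j^2\le v,\qquad\mathbb EQ=V_{kh}+\varpi\le3\bar c.$$
The inequality $\log\mathbb Ee^{x(\xi_1^2-1)}\le x^2/(1-2|x|)$, valid for $|x|<1/2$, gives $\mathbb Ee^{\lambda(Q-\mathbb EQ)}\le e^{\Gamma(\lambda)}$.

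Taking $\lambda=\bar c/(2v)\asymp\ell$, we can choose $K_0$ with $\mathbb P(Q>K_0)\le n^{-2}$. Then $0\le\mathbb E[Q-\chi(Q)]\le C/n$. For either sign of $\lambda$,
$$\mathbb Ee^{\lambda\chi(Q)}\le\mathbb Ee^{\lambda Q}+C|\lambda|/n.$$

Now let $f(x)=\exp\{\lambda\chi(\sum_jw_jx_j^2)\}$. Its oscillation and its partial derivatives of orders one to three are bounded by $\Xi=C|\lambda|(1+\lambda^2)e^{2K_0|\lambda|}$. We pass from $S_{jk}$ to $S_j^*$ in four steps.

- The drift contributes at most $C\sqrt h$.
- The price jumps contribute a term whose modulus, truncated at $1$, has mean at most $\sqrt{2/h}\,Kh$.
- Freezing $\sigma$ gives an $L^2$-error of at most $C(h^{\mathfrak a}+\sqrt h)$. This follows from the Itô isometry, since $V\ge\underline c$ and $\int x^2F_t(dx)\le A\bar c^{2-r}$.
- Each of the $nh$ noise variables has a coefficient of at most $\ell^Cn^{-1/4}$. Replacing them one at a time, with a third-order Taylor expansion, changes $\mathbb Ef$ by at most $\Xi\ell^Cn^{-1/4}$.

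After multiplying by $e^{-\lambda\mathbb EQ}$, we obtain
$$\mathbb Ee^{\lambda U_k}\le e^{\Gamma(\lambda)}+|\lambda|\,\ell^Ce^{(2K_0+3\bar c)d_0/v}\big(n^{-\mathfrak a/2}+n^{-1/4}\big).$$
We have $1/v\asymp\ell$ and $\mathfrak a/(4\mathfrak a+2)<\min(\mathfrak a/2,1/4)$. So the last term is at most $|\lambda|e_n$ if $d_0$ is small. ∎

Let $4e_n\le y\le d_0$ and let $kh$ be a stopping time. Iterating (7) with $\lambda=\pm y/(2v)$ gives
$$\mathbb P\Big(\Big|\sum_{l=k}^{k+N'-1}U_l\Big|\ge N'y\ \Big|\ \mathcal G_{kh}\Big)\le2\exp\Big(-\frac{N'y^2}{8v}\Big). \tag{8}$$

Put $\hat V_i=\bar Z_i-\varpi$. Let $\Omega_y$ be the event that every $\hat V_i$ is within $y$ of the mean of the $V_{kh}$ in block $i$. By (8), $\mathbb P(\Omega_y)\ge1-n^{-2}$. Define the adapted càdlàg process
$$D_t=V_t-\hat V_{i-1},\qquad t\in[iT,(i+1)T),\ i\ge1.$$
Almost surely $V$ has no jump at an end point of a block. So every jump of $V$ in these blocks is a jump of $D$ of the same size.

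**Lemma 5.2.** *There is $C_0$ such that, for every stopping time $\tau$, all $t\le1$ and all $y\ge C_0t^{\mathfrak a}$,*
$$\mathbb P\Big(\sup_{s\le t}|V_{\tau+s}-V_\tau|\ge y\ \Big|\ \mathcal G_\tau\Big)\le C_0\,t\,y^{-r}.$$

*Proof.* The Hölder part moves by at most $y/2$. Over $(\tau,\tau+t]$, the sum $\sum|\Delta V|^r$ has conditional mean at most $At$. For $r\ge1$, use the Burkholder–Davis–Gundy inequality and $(\sum|\Delta V|^2)^{r/2}\le\sum|\Delta V|^r$. For $r<1$, the compensator moves by at most $A\bar c^{1-r}t\le y/4$, and $(\sum|\Delta V|)^r\le\sum|\Delta V|^r$. In both cases Markov's inequality gives the claim. ∎

Suppose that $y\to0$ and $y/e_n\to\infty$. Then
$$T\asymp\rho_n/y^2,\qquad T^{\mathfrak a}=o(y),\qquad p=Ty^{-r}\asymp\rho_ny^{-2-r}.$$
Lemma 5.2 and (3) yield the following facts.

**(F1)** Call a stopping time $\tau$ *quiet* if $|V_t-V_\tau|<y$ on $[\tau,\tau+2T]$. This fails with conditional probability at most $Cp$. On $\Omega_y$, a quiet time $\tau$ in an inner block $i$ gives $G_i\ge|D_\tau|-2y$.

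**(F2)** For an inner block $i$, let $\tau_0=(i-1)T$ and $\tau_{l+1}=\inf\{t>\tau_l:|V_t-V_{\tau_l}|\ge y\}$. The times $\tau_l<(i+2)T$ with $l\ge1$ are the *moves around* $i$. There are $j$ or more with probability at most $(Cp)^j$. On $\Omega_y$, if there are at most $j$, then $G_i\le j(\Delta^*+y)+4y$.

**(F3)** A jump of size at least $y$ outside the inner blocks has probability at most $3Ap$.

For the lower bounds, take $X=\int\sigma\,dW$ with $V$ independent of $W$, and $N(0,\eta^2)$ noise. A *cell* is an interval of length $H$ with end points on the observation grid. Its *data* are the increment of $X$ over the cell, and the $Y_i$ at its interior grid points minus the value of $X$ at its left end.

Given $V$, non-overlapping cells have independent data. Revealing $X$ at the end points of cells can only help a test. Write $\mathbb Q_f$ for the law of the data of a cell on which $V=f$.

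**Lemma 5.3.** *Let $\sqrt nH\to\infty$ and $z\to0$. Suppose that $g\ge c$ for some $c\in[\underline c,\bar c]$ and that $|f-g|\le z$. Put*
$$I=\frac{z^2H\sqrt n}{16\eta c^{3/2}}.$$
*Under $\mathbb Q_f$, the variable $\log(d\mathbb Q_f/d\mathbb Q_g)$ has mean at most $(1+o(1))I$ and variance at most $(2+o(1))I$, uniformly in $f,g,c$.*

*Proof.* The covariance matrix $\Sigma_f$ is the sum of a noise part and a signal part $B_f$. The latter is linear in $f$ and positive semidefinite for $f\ge0$. Thus $\Sigma_g\succeq\Sigma_c$ and $-zB_1\preceq\Sigma_f-\Sigma_g\preceq zB_1$.

For symmetric matrices, $-B\preceq E\preceq B$ implies $\operatorname{tr}E^2\le\operatorname{tr}B^2$, since $\operatorname{tr}\{(B-E)(B+E)\}\ge0$. So the eigenvalues $\lambda_i$ of $\Sigma_g^{-1/2}(\Sigma_f-\Sigma_g)\Sigma_g^{-1/2}$ satisfy
$$|\lambda_i|\le z/c,\qquad\sum_i\lambda_i^2\le z^2\operatorname{tr}\{(\Sigma_c^{-1}B_1)^2\}.$$

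For constant volatility, the data split into the total increment and an independent noisy Brownian bridge. The sine vectors diagonalise the latter. Comparing a monotone sum with its integral, we get
$$\operatorname{tr}\{(\Sigma_c^{-1}B_1)^2\}=\sum_{j=0}^{nH-1}\Big(c+4n\eta^2\sin^2\frac{j\pi}{2nH}\Big)^{-2}\sim\frac{H\sqrt n}{4\eta c^{3/2}}.$$
Under $\mathbb Q_f$, the log-likelihood ratio is $\frac12\sum_i\{\lambda_i\xi_i^2-\log(1+\lambda_i)\}$ with independent standard normal $\xi_i$. Its mean is $(1+o(1))\sum_i\lambda_i^2/4$ and its variance is $\sum_i\lambda_i^2/2$. ∎

The next lemma hides one excursion. Fix $\Lambda>0$ and let $\theta-\iota$ be exponential with rate $\Lambda$. Let $\phi$ be a random function, independent of $\theta$, that vanishes on $(-\infty,0)$. Put
$$V_t=c+\phi(t-\theta)\mathbf 1\{\theta\le1-\iota\}. \tag{9}$$
Write $H'=H-1/n$. Let $E$ be the event that $|\phi|\le z$ and that $\phi$ vanishes after $H'$. Let $\mathbb P_c$ be the model with $V\equiv c$.

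**Lemma 5.4.** *In the setting of Lemma 5.3, let $H\to0$ and $\bar\alpha=\bar\alpha_n\in(0,1]$. Suppose that $I\le(1-\epsilon)\log(1/(\bar\alpha H))$ for a fixed $\epsilon>0$. Then, uniformly over tests with $\mathbb P_c(\psi=1)\le\bar\alpha$,*
$$\mathbb P(\psi=0,\ \theta\le1-\iota)\ge\mathbb P(E)\big\{1-e^{-\Lambda(1-2\iota)}-\mathbb P_c(\psi=1)-o(1)\big\}.$$

*Proof.* Condition on a function $\phi$ in $E$ and on the remainder of $\theta-\iota$ modulo $H$. The possible values $\theta_j\le1-\iota$ are spaced by $H$ and have probabilities $\pi_j\le\Lambda H$. The excursion at $\theta_j$ lies in the cell that starts at $\lfloor n\theta_j\rfloor/n$.

Reveal $X$ at the end points of these cells. The likelihood ratios $\mathcal L_j$ with respect to $\mathbb P_c$ are then independent with mean one. Put $B=(\bar\alpha H)^{-(1-\epsilon/2)}$. By Lemma 5.3 and Chebyshev's inequality, $\mathbb E_c[\mathcal L_j\mathbf 1\{\mathcal L_j>B\}]\to0$ uniformly.

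The variable $\mathcal W=\sum_j\pi_j\mathcal L_j\mathbf 1\{\mathcal L_j\le B\}$ has mean at most $1$ and variance at most $B\Lambda H$. By the Cauchy–Schwarz inequality,
$$\sum_j\pi_j\mathbb E_c[\psi\mathcal L_j]\le\mathbb E_c[\psi\mathcal W]+o(1)\le\mathbb P_c(\psi=1)+\sqrt{\bar\alpha B\Lambda H}+o(1).$$
The square root tends to zero. Integrating over the conditioning variables proves the claim. ∎

### 5.2. Proof of Theorem 4.1

*Upper bound.* By monotonicity we may assume that $\delta=\delta_n\to0$. Use $\psi^{\max}$ with $y=\delta/16$, so that $p\to0$. On $H_0\cap\Omega_y$ we have $G_i\le2y+L(3T)^{\mathfrak a}\le3y$, and the test accepts.

If a jump of size at least $\delta$ occurs in an inner block, there is a first time $\tau$ in the inner blocks with $|D_\tau|\ge7y$. If $\tau$ is quiet and $\Omega_y$ holds, some $G_i$ is at least $5y$. By (F1) and (F3), the sum of the errors is at most $Cp+2n^{-2}$.

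*Lower bound.* Passing to subsequences, we may treat the two terms of $b_n$ separately. Take (9) with $\iota=1/4$ and $c=(\underline c+\bar c)/2$. Let $\phi(0)=\varsigma\delta$ with a fair random sign $\varsigma$. This first jump needs no compensating drift, and it satisfies (3) because $\Lambda\delta^r\to0$.

Suppose that $\delta=o(e_n)$. Take $H\sim e_n^{1/\mathfrak a}$, and let $V^{(c)}$ bring $V$ back to $c$ linearly in time $H'$. The Hölder constant tends to zero. With $z=\delta$, we have $\mathbb P(E)=1$ and $I=o(\ell)$.

Suppose that $\delta=o(\rho_n^{1/(2+r)})$. Let $\vartheta$ be an independent exponential time with rate $\nu$, and put
$$\phi(t)=\varsigma\,\delta\,e^{\nu(t\wedge H')}\,\mathbf 1\{\vartheta>t\wedge H'\},\qquad t\ge0. \tag{10}$$
Then $V-c$ is a martingale of finite variation, hence purely discontinuous. With $z=\delta e^{\nu H}$, condition (3) holds if $\nu z^r\le A$, and $\mathbb P(E)=1-e^{-\nu H'}$. Choose $H\sim\rho_n^{r/(2+r)}$ and $\nu=\Lambda/H$. Then $\nu z^r\to0$ and $I=o(\ell)$.

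In both cases $\log(1/H)\asymp\ell$. Lemma 5.4 with $\bar\alpha=1$ gives
$$\liminf_nR_n(\delta_n)\ge(1-e^{-\Lambda})(1-e^{-\Lambda/2}).$$
Let $\Lambda\to\infty$. ∎

For Remark 4.2, let the first jump be $+\delta$, and let $V^{(c)}$ absorb its compensator, whose slope is at most $\Lambda\delta\to0$. Replace (10) by $\delta$ plus a compensated Poisson process, run for time $H'$, with jump size $\Lambda\delta$ and rate $1/(\Lambda H')$. Condition (3) holds because $\delta^r/H\to0$. With probability $e^{-1/\Lambda}$ there is no further jump, and $\phi$ decreases linearly to zero. Lemma 5.4 applies as before.

### 5.3. Proof of Theorem 4.3

Write $\delta=\delta_n$ and
$$\Theta=\log(\sqrt n\,\delta^2/\alpha_n),\qquad t_*=2vh\Theta/\delta^2,\qquad p_*=A\delta^{-r}t_*.$$
By (4), $p_*$ is asymptotically equivalent to the right side of (6). The assumptions give $\Theta\asymp\ell$, $p_*\to0$ and $np_*\to\infty$. They also give $h=o(t_*)$ and $t_*=o(T)$, with $T$ from Section 3.3. Fix $\epsilon\in(0,1/10)$. Constants $C$ may now depend on $\epsilon$.

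*Lower bound.* Use (9) and (10) with
$$c=\bar c-2\delta,\qquad H\sim(1-2\epsilon)t_*,\qquad\nu=(1-\epsilon)A\delta^{-r}.$$
Since $\nu H\to0$, we have $z\sim\delta$, and the model belongs to $\mathcal P$. Moreover,
$$I\sim(1-2\epsilon)\Theta,\qquad\log\frac1{\alpha_nH}\sim\Theta,\qquad\mathbb P(E)\sim(1-\epsilon)(1-2\epsilon)p_*.$$
Apply Lemma 5.4 with $\bar\alpha=\alpha_n$. Then let $\Lambda\to\infty$ and $\epsilon\to0$.

*Level of $\psi^{\rm seq}$.* On $H_0\cap\Omega_{4e_n}$, all bins in (5) satisfy $|V_{lh}-\hat V_{i-1}|\le s-e_n$. So the sum in (5) is at most
$$\sum_l\{\varsigma\lambda_dU_l-\lambda_de_n-\Gamma(\lambda_d)\}.$$
By (7), the exponential of this sum is a supermartingale in $N'$. For given $(d,\varsigma,k)$, it reaches $e^{\Theta_d}$ with probability at most $e^{-\Theta_d}$. There are at most $1/(g_dh)\le C\sqrt n\,d^2$ starting points, and $|\mathcal D|\le\ell^2$. Hence
$$\alpha(\psi^{\rm seq})\le C\alpha_n/\ell+n^{-2}\le\alpha_n.$$

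We bound the miss probability in three steps.

*Step 1: the delay.* Call $t\in[\iota/2,1-\iota/2]$ *$x$-displaced* if $|V_t-\hat V_{i-1}|\ge x\delta$ for some $i$ with $t\in[iT,(i+\frac32)T)$. For a stopping time $\tau$, let $\tau^{\rm al}$ be the first alarm after $\tau$, and let
$$\tau^\circ=\inf\{t>\tau:|V_t-V_\tau|\ge\epsilon\delta\}.$$
Let $x\in\{\epsilon,1-7\epsilon\}$ and suppose that $\tau$ is $(x+\epsilon)$-displaced. We claim that, for some $C_1$,
$$\mathbb P\big(\tau^\circ\wedge\tau^{\rm al}>\tau+(1+\epsilon)t_*/x^2\mid\mathcal G_\tau\big)=o(1), \tag{11}$$
$$\mathbb P\big(\tau^\circ\wedge\tau^{\rm al}>\tau+C_1t_*\mid\mathcal G_\tau\big)\le2/n. \tag{12}$$

Choose $d\in\mathcal D$ with $d\sim x\delta$, and let $\varsigma$ be the sign of $V_\tau-\hat V_{i-1}$. Let $k$ be the first multiple of $g_d$ with $kh\ge\tau$. Then
$$kh-\tau=o(t_*),\qquad\Theta_d\sim\Theta,\qquad x\delta-s-\Gamma(\lambda_d)/\lambda_d\sim d/2.$$
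Put $N_*=2v\Theta/d^2\sim t_*/(x^2h)$, and take $(1+\epsilon/2)N_*\le N'=O(N_*)$. The run of $N'$ bins from $k$ lies in the blocks $i$ and $i+1$.

If $\tau^\circ\wedge\tau^{\rm al}>(k+N')h$, then $\varsigma(V_{lh}-\hat V_{i-1})\ge x\delta$ along the run, and (5) fails. This forces
$$\varsigma\sum_lU_l\le\frac d2\big\{(1+o(1))N_*-(1+o(1))N'\big\}\le-\frac{\epsilon d}8N'.$$
By (8), this has conditional probability at most $2\exp\{-\epsilon^2\Theta N'/(256N_*)\}$. Since $\Theta\asymp\ell$, both (11) and (12) follow.

Now let $\tau$ be $2\epsilon$-displaced. By (12), outside an event of conditional probability $2/n$, acceptance requires $\tau^\circ\le\tau+C_1t_*$. Lemma 5.2 therefore gives
$$\mathbb P(\tau^\circ\le\tau+C_1t_*\mid\mathcal G_\tau)\le Cp_*,\qquad\mathbb P(\psi^{\rm seq}=0\mid\mathcal G_\tau)\le Cp_*. \tag{13}$$

*Step 2: a displacement close to $\delta$.* Let $\tau\in[\iota/2,1-\iota]$ satisfy $|D_\tau|\ge(1-6\epsilon)\delta$. Put $\tau'=\tau^\circ\wedge\tau^{\rm al}\wedge(\tau+C_1t_*)$. Outside an event of conditional probability $2/n$, acceptance requires $\tau'=\tau^\circ$. There are two cases.

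If $|\Delta V_{\tau^\circ}|\ge(1-9\epsilon)\delta$, a jump of that size has occurred in $(\tau,\tau']$. By (3) and (11), the conditional probability of this is at most
$$\frac{A\,\mathbb E[\tau'-\tau\mid\mathcal G_\tau]}{((1-9\epsilon)\delta)^r}\le(c_\epsilon+o(1))\,p_*,\qquad c_\epsilon=\frac{1+\epsilon}{(1-7\epsilon)^2(1-9\epsilon)^r}.$$

Otherwise $|V_{\tau^\circ}-V_\tau|\le(1-8\epsilon)\delta$, so $\tau^\circ$ is $2\epsilon$-displaced. Apply the first bound in (13) at $\tau$ and the second at $\tau^\circ$. This case contributes at most $Cp_*^2$. Altogether,
$$\mathbb P(\psi^{\rm seq}=0\mid\mathcal G_\tau)\le(c_\epsilon+o(1))\,p_*. \tag{14}$$

*Step 3: the general case.* Let $\theta$ be the first time in $[\iota,1-\iota]$ with $|\Delta V_\theta|\ge\delta$. Let $\tau$ be the first time in $[\iota/2,1-\iota]$ with $|D_\tau|\ge2\epsilon\delta$. On $\{\theta<\infty\}$ we have $\tau\le\theta$, because $D$ jumps by at least $\delta$ at $\theta$. The event $\{|D_\tau|\ge(1-6\epsilon)\delta\}$ is covered by (14), and it contains $\{\tau=\theta<\infty\}$.

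On the rest of $\{\theta<\infty\}$ we have $\tau<\tau^\circ\le\theta$. Outside an event of probability $2/n$, acceptance again requires $\tau^\circ\le\tau+C_1t_*$. We show that there is then a $2\epsilon$-displaced time in $[\tau^\circ,1-\iota]$.

- If $\tau^\circ<\theta$, this follows from the jump of $D$ at $\theta$.
- If $\tau^\circ=\theta$ and $\tau$ lies in block $i$, then $|V_\theta-\hat V_{i-1}|\ge\delta-(1-6\epsilon)\delta-\epsilon\delta=5\epsilon\delta$.

Apply the first bound in (13) at $\tau$, and the second at the first such time. This part contributes at most $Cp_*^2+2/n=o(p_*)$.

Hence $\beta_\iota(\psi^{\rm seq},\delta)\le(c_\epsilon+o(1))p_*$, and $c_\epsilon\to1$ as $\epsilon\to0$. ∎

### 5.4. Proof of Theorem 4.4

Write $u=u_n$.

*Upper bound.* Choose $y\to0$ with
$$\frac y{e_n\vee\rho_n^\kappa}\to\infty,\qquad y\le\frac{(q-2m+1)u}{2m+14}. \tag{15}$$
Then $\zeta\asymp\rho_n^my^{-2m-r(m+1)}\to0$ and $p\to0$. We use $\psi^{\rm count}$.

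On $H_0(u)\cap\Omega_y$, for $j\le m$, the event $G_i>z_j$ requires at least $j+1$ moves around $i$. By (F2), the expected number of blocks with that many moves is at most $(Cp)^{j+1}/T$. Markov's inequality gives
$$\alpha(\psi^{\rm count},u)\le n^{-2}+C\zeta+\frac{C\zeta}{p\bar M}\to0.$$

For the other error, call an inner block $i$ *active* if it contains a time with $|D_t|\ge z_{m-1}+3y$, and let $t_i$ be the first such time. Listed in increasing order, these are stopping times. By (F1), the first $\bar M$ of them are all quiet, except with probability $C\bar Mp\le C(\sqrt\zeta+p)\to0$. Assume this and $\Omega_y$. By (F3), we may also assume that all jumps of size at least $y$ lie in inner blocks.

An active block with quiet $t_i$ has $G_i>z_{m-1}$. So the test rejects if there are at least $\bar M$ active blocks.

Otherwise every $t_i$ is quiet. Let $\theta$ be a time in block $i$ with $|\Delta V_\theta|\ge qu$. Since $qu>2y$, quietness rules out $t_i<\theta$. Hence $|D_{\theta-}|\le z_{m-1}+3y$, and (15) gives
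$$|D_\theta|\ge qu-z_{m-1}-3y\ge z_m+3y.$$
Thus $t_i=\theta$ and $G_i>z_m$, so the test rejects again. This proves part 1.

*Lower bounds.* The case $u=o(e_n)$ follows from Theorem 4.1. Let $\bar q=\lceil q\rceil\in\{2m,2m+1\}$. Put $b=\rho_n^\kappa$ if $\bar q$ is even, and $b=n^{-\kappa/2}$ if $\bar q$ is odd. Passing to subsequences, it remains to treat $u=o(b)$.

*Step 1: two models.* Fix $\Lambda>0$. Starting at $0$, take $N_c=\lfloor1/H\rfloor$ adjacent cells of length $H\sim b^{r+r/m}$. Take also a Poisson clock with rate $\nu=\Lambda b^{-r}$. Then $\sqrt nH\to\infty$, and $\gamma:=\nu H$ satisfies
$$\log(1/\gamma)\asymp\ell,\qquad N_c\gamma^{m+1}\to\Lambda^{m+1}.$$

Start $V$ at $c=(\underline c+\bar c)/2$. At each of the first $m$ rings in a cell, $V$ jumps by $\pm u$ with a fair sign. Call the cell *full* if these $m$ jumps have a common sign $\varsigma$ and the clock rings again in the cell. At that ring, $V$ jumps by $\varsigma\xi u$, where $\xi$ is drawn independently. There are no other changes of $V$.

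The two models differ only in the law of $\xi$:
$$\mathbb P_1(\xi=-\bar q)=\frac1{2\bar q+2},\qquad\mathbb P_1(\xi=1)=\frac{\bar q}{2\bar q+2},\qquad\mathbb P_0(\xi=1)=\mathbb P_0(\xi=-1)=\omega.$$
The remaining mass is at zero. We take $\omega=\bar q/(2\bar q+2)$ for even $\bar q$, and $\omega=1/2$ for odd $\bar q$.

Both laws are centred, so $V$ is a martingale in both models. Condition (3) holds because $\nu(\bar qu)^r\to0$. To keep $V$ in $[\underline c,\bar c]$, freeze it at the first end point of a cell where $|V-c|>(\bar c-\underline c)/4$. By Doob's inequality, this happens with probability $O(\nu u^2)=o(1)$.

Before freezing, a cell is full with probability $\pi_*\sim2^{1-m}\gamma^{m+1}/(m+1)!$. Consequently, for some $c_q>0$,
$$\mathbb P_0(\Delta^*\le u)=1,\qquad\mathbb P_1(\Delta^*\ge qu)\to1-\exp(-c_q\Lambda^{m+1}). \tag{16}$$

*Step 2: comparison in one cell.* Reveal $X$ and $V$ at all end points of cells. Fix the level of $V$ at the left end of a cell. If $V$ is frozen, the two models agree on the cell. Otherwise let $xu$ be the net change of $V$ over the cell, so that $x$ is an integer with $|x|\le m+1$.

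In model $i\in\{0,1\}$, restrict the law of the cell's data to the event of a given $x$, and write it as $P_x+P_{i,x}$. Here $P_x$ comes from cells that are not full and is the same in both models. The measure $P_{i,x}$ comes from full cells and has mass at most $\pi_*$.

All paths in the cell stay within $(m+1)u$ of their starting level. After normalisation, each nonzero measure above is a mixture of laws $\mathbb Q_f$. By Lemma 5.3 and joint convexity, the Kullback–Leibler divergence between any two of these mixtures is at most
$$\mathcal K=Cu^2H\sqrt n=\begin{cases}o(\ell),&\bar q\text{ even},\\ o(1),&\bar q\text{ odd}.\end{cases} \tag{17}$$
Write $\operatorname{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

Let $|x|\le m$. The mass $a_x$ of $P_x$ is at least $\gamma^m/C$, since the cell may contain exactly $|x|$ rings, all with the right sign. Let $a'\le\pi_*$ be the mass of $P_{i,x}$, and suppose that $a'>0$. Let $\mu$ and $\mu'$ be the two normalised measures, and put $\mathcal L=d\mu'/d\mu$. For $B=\gamma^{-1/2}$,
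$$\operatorname{Hel}^2(P_x+P_{i,x},P_x)\le\int\min\Big(a'\mathcal L,\frac{a'^2\mathcal L^2}{a_x}\Big)d\mu\le a'\mu'(\mathcal L>B)+\frac{a'^2B}{a_x}.$$
Since $\int(\log\mathcal L)_+\,d\mu'\le\mathcal K+1$, we have $\mu'(\mathcal L>B)\le(\mathcal K+1)/\log B\to0$ by (17). The last term is at most $C\pi_*\sqrt\gamma$. The triangle inequality now gives
$$\operatorname{Hel}^2(P_x+P_{0,x},P_x+P_{1,x})=o(\pi_*). \tag{18}$$

Let $|x|=m+1$. Then $P_x=0$.

- If $\bar q=2m$, this value of $x$ arises only from $\xi=1$, which has the same probability in both models. So $P_{0,x}=P_{1,x}$.
- If $\bar q=2m+1$, it arises from $\xi=1$ in model $0$ and from $\xi\in\{1,-\bar q\}$ in model $1$. By the symmetry of $\varsigma$, both measures have mass $\pi_*/4$. By (17), their squared Hellinger distance is at most $\pi_*\mathcal K=o(\pi_*)$.

Thus (18) holds for every $x$, uniformly in the starting level.

*Step 3: conclusion.* The revealed levels and the data of the cells form a Markov chain. By (18) and $N_c\pi_*=O(1)$, the Hellinger affinity of its two transition kernels is $1-o(1/N_c)$, uniformly in the state. Integrating backwards, the affinity of the two chains is at least $(1-o(1/N_c))^{N_c}\to1$.

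Given the chain, the observations have the same conditional law in both models. So the total variation distance between their laws tends to zero. By (16),
$$\liminf_nR_n(u,qu)\ge1-\exp(-c_q\Lambda^{m+1}).$$
Letting $\Lambda\to\infty$ proves parts 2 and 3. ∎

### 5.5. Proof of Corollary 4.5

For the lower bound, apply part 3 of Theorem 4.4 with $q=2$ and $u_n=2s_n$ to the test $\mathbf 1\{\hat\Delta>3s_n\}$. Either error of this test implies $|\hat\Delta-\Delta^*|\ge s_n$.

For the upper bound, choose $y\le s_n/6$ with $y\to0$ and $y/b_n'\to\infty$. Put $\hat\Delta=\max_iG_i$. Then $p^2/T\to0$. By (F2) and (F3), with probability tending to one, $\Omega_y$ holds, there is at most one move around each inner block, and all jumps of size at least $y$ lie in inner blocks.

On this event, (F2) gives $\hat\Delta\le\Delta^*+5y$. If $\Delta^*\le2y$, then trivially $\hat\Delta\ge\Delta^*-5y$. If $\Delta^*>2y$, the time $\theta$ of the largest jump is the only move around its block $i$. So $V$ is within $2y$ of $V_{\theta-}$ on block $i-1$, and within $y$ of $V_\theta$ on block $i+1$. Hence $G_i\ge\Delta^*-5y$.

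In all cases $|\hat\Delta-\Delta^*|\le5y<s_n$. ∎
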